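# Exact maximal bias of empirical risk for decision trees with many variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the maximal bias of empirical risk for decision trees with $k$ leaves on $n$ variables, when $n\to\infty$ and the sample size is proportional to $(k-1)\ln n$. For empirical risk minimization it equals the Vapnik–Chervonenkis estimate for $n^{k-1}$ rules, at every positive empirical risk for which that estimate of risk is below $1/2$. If the Bayes rule must itself be such a tree, the maximal bias is a smaller explicit function, attained asymptotically by a mixture of pure noise and a noiseless part. Greedy trees built by information gain approach the Vapnik–Chervonenkis estimate as $k$ grows, for risks below $1/20$.

## 1 Introduction

Estimates of overfitting that use only the size of a class of rules are usually considered pessimistic. The estimate of Vapnik and Chervonenkis [3] is nearly attained by rules that err independently [4], but the rules of a practical method resemble one another. One may therefore hope for a better estimate once the method is fixed.

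Nedelko [1, 2] obtained such an improvement for the histogram classifier. He maximized the bias of empirical risk over all distributions with a given expected empirical risk. His worst distribution has a uniformly noisy part and a noiseless part, and its bias lies well below the VC-estimate. On the basis of simulations he suggested that similar distributions are the worst for decision trees, and that they can be used to calibrate sharper confidence intervals.

This paper determines how far that proposal can go. Let the number of variables $n$ grow, with sample size proportional to $(k-1)\ln n$. Fix a positive empirical risk at which the VC-estimate of risk is below $1/2$. We prove the following.

1) For trees that minimize empirical risk, the VC-estimate with $n^{k-1}$ rules is asymptotically exact. No improvement is possible, even by a constant factor.

2) Among distributions whose Bayes rule is a tree of the class, mixtures of noise and a noiseless part are indeed the worst for this method. Their bias is strictly smaller, by a factor that can approach $\sqrt2$.

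3) The greedy information gain method comes arbitrarily close to the VC-estimate for large $k$, provided that this estimate of risk is below $1/20$.

For empirical risk minimization we also treat fixed $n\ge2$ and large samples. There we determine the coefficient $\sqrt{2\ln n}$ of the bias up to an absolute additive constant.

The earlier estimates for trees that we know do not identify the worst-case constant. Leboeuf, LeBlanc and Marchand [5] bound the VC-dimension by $O(k\ln kn)$. Xu, Ghosh and Tan [6] give oracle inequalities for empirically optimal trees with complexity of order $k\ln nN$, where $N$ is the sample size. Bounds through VC-dimension also contain a logarithm of the inverse risk, which is unavoidable for general classes [7]. The main term of our Theorem 3 contains none of $\ln k$, $\ln N$ and this last logarithm.

Our examples embed the independent errors of [4] into trees. Our upper bounds use the entropy approach to selection bias [8], its chained form [9], and exponential inequalities of Catoni's type [10].

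## 2 Formulation of the problem

Let $P$ be a distribution on $X\times\{0,1\}$, and let $P_N$ be the empirical measure of an i.i.d. sample of size $N$. A rule $\lambda$ has the error set $\operatorname{Err}\lambda=\{(x,y):\lambda(x)\ne y\}$. Its risk is $R=P(\operatorname{Err}\lambda)$ and its empirical risk is $\widetilde R=P_N(\operatorname{Err}\lambda)$.

A method chooses $\lambda$ from a class $\Lambda$ using the sample, possibly with randomization. As in [1], put
$$F=\mathsf ER,\qquad \widetilde F=\mathsf E\widetilde R,\qquad S=F-\widetilde F,\qquad \hat S(a)=\sup_{P:\ \widetilde F=a}S .$$
Let $\hat S^\circ(a)$ be the same supremum over those $P$ for which $\Lambda$ contains a Bayes rule.

Denote $H(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. For $0\le\vartheta<1$ and $b=\frac\vartheta2+(1-\vartheta)q$, where $0\le q\le1$, define
$$h_\vartheta(a,b;t)=a\ln t-\vartheta\ln\frac{1+t}2-(1-\vartheta)\ln(1-q+qt),\qquad H_\vartheta(a,b)=\sup_{0<t\le1}h_\vartheta(a,b;t).$$
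This is the lower-tail rate function for trials of which a fraction $\vartheta$ have probability $1/2$ and the rest have probability $q$.

For $0<a<b$ and $0<q<1$ the supremum is attained inside $(0,1)$. In this range $H_\vartheta(a,b)$ is jointly continuous, strictly decreasing in $a$ and strictly increasing in $b$. Convex duality gives
$$H_\vartheta(a,b)=\min\{\vartheta H(\alpha,\tfrac12)+(1-\vartheta)H(\beta,q):\ \vartheta\alpha+(1-\vartheta)\beta=a\}.\tag{1}$$
In particular, $H_0(a,b)=H(a,b)$ and $H_\vartheta(a,\frac12)=H(a,\frac12)$.

Let $\varkappa>0$ be a relative sample size, and suppose that
$$0<a<\tfrac12,\qquad H(a,\tfrac12)>1/\varkappa.\tag{2}$$
Define $S_{VC}(a)$ and $S_B(a)$ as the roots in $(0,\frac12-a)$ of
$$H(a,a+S_{VC})=1/\varkappa,\qquad H_{2a}(a,a+S_B)=1/\varkappa.$$
With $\varkappa=N/\ln L$, the first is the VC-estimate for $L$ rules used in [1]. Solving $h_{2a}\le1/\varkappa$ for $q$ gives the second explicitly:
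$$S_B(a)=\min_{0<t<1}\ \frac{1-2a}{1-t}\left[1-\exp\left(-\frac{\frac1\varkappa+a\ln\frac{(1+t)^2}{4t}}{1-2a}\right)\right].$$

## 3 Decision trees

### 3.1 Description

Let $X=\mathbb R^n$ and $k,n\ge2$. The class $\Lambda_{k,n}$ consists of binary trees with at most $k$ leaves and tests $x_l\le\tau$. We call a method *exhaustive* if it minimizes empirical risk over $\Lambda_{k,n}$. Ties may be broken in any way.

The *skeleton* of a tree consists of its shape, its variables and its leaf labels. There are at most $8^kn^{k-1}$ skeletons. Put $K=(k-1)\ln n+k\ln8$.

Below, $\operatorname{Ent}$ denotes Shannon entropy and $C$ denotes absolute constants.

### 3.2 Expectation of selected functions

The first lemma is standard; compare [8].

**Lemma 1.** *Let $\hat\varphi$ be a random index with finitely many values. If $\mathsf Ee^{U_\varphi}\le1$ for each fixed $\varphi$, then $\mathsf EU_{\hat\varphi}\le\operatorname{Ent}\hat\varphi$. If the indices are functions with values in $[-1,1]$, then*
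$$\mathsf E(P-P_N)\hat\varphi\le\sqrt{\frac{2\,\mathsf E[\operatorname{Var}_P\hat\varphi]\,\operatorname{Ent}\hat\varphi}N}+\frac{\operatorname{Ent}\hat\varphi}N.\tag{3}$$

*Proof.* If $\pi$ is the law of $\hat\varphi$, then $\mathsf E[\pi(\hat\varphi)e^{U_{\hat\varphi}}]\le\sum_\varphi\pi(\varphi)\mathsf Ee^{U_\varphi}\le1$. Jensen's inequality gives the first claim. By Bernstein's bound it applies to
$$U_\varphi=\beta N(P-P_N)\varphi-\frac{N\beta^2\operatorname{Var}_P\varphi}{2(1-2\beta/3)},\qquad0<\beta<\tfrac32 .$$
Optimizing $\beta$ gives (3). ∎

Thresholds take infinitely many values, so we approximate the error set from inside by a set of small entropy.

**Lemma 2.** *Fix $P$ and a method with values in $\Lambda_{k,n}$. Let $\rho$ be the infimum of risk over $\Lambda_{k,n}$. There are sets $A'_u,A_u\subset\operatorname{Err}\lambda$, determined by the chosen tree and taking finitely many values, such that:*

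*(a) for $0<u\le1$, $\ P(\operatorname{Err}\lambda\setminus A'_u)\le u$ and $\operatorname{Ent}A'_u\le K+2k\ln(7/u)$;*

*(b) for $0<u\le F$, $\ P(A_u)\ge\rho-u$ and $\operatorname{Ent}A_u\le K+2k\ln(7F/u)$.*

*Proof.* Fix a skeleton and attach a measure $\nu_v$ to each leaf $v$. In case (a) it is the marginal $P_X$. In case (b) it is $\nu_v(B)=P(x\in B,\ y\ne\text{label of }v)$. The *cost* of a tree is the sum of these measures of its leaf regions. It equals $1$ in (a) and $R$ in (b).

For a node $v$ and a set $B\subset X$, let $w_v(B)$ be the infimum, over the thresholds in the subtree at $v$, of the cost of that subtree on $B$. We have $|w_v(B)-w_v(B')|\le P_X(B\triangle B')$. If $v$ tests $x_l$ and has children $v',v''$, then for every $\tau$
$$w_v(B)\le w_{v'}(B\cap\{x_l\le\tau\})+w_{v''}(B\cap\{x_l>\tau\}).\tag{4}$$

Put $\varepsilon=u/k$. Given a tree with thresholds $\tau_v$, we define sets $B_v$ and integers $i_v$ from the top down. At the root $o$, take $B_o=X$ and $i_o=\lfloor w_o(X)/\varepsilon\rfloor$. For a left child put
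$$i_{v'}=\lfloor w_{v'}(B_v\cap\{x_l\le\tau_v\})/\varepsilon\rfloor.$$
Let $B_{v'}$ be the intersection of all sets $B_v\cap\{x_l\le\tau\}$ on which $w_{v'}\ge i_{v'}\varepsilon$. Treat the right child symmetrically.

The intersected sets are nested, so continuity of $w_v$ gives $w_v(B_v)\ge i_v\varepsilon$ at every node. Each $B_v$ lies in the region of $v$. It is determined by the skeleton and the integers alone.

By (4), $d_v=i_{v'}+i_{v''}+1-i_v\ge0$ at every internal node. Summing these numbers gives
$$0\le\sum d_v\le\sum_{\text{leaves}}i_v-i_o+k-1.$$
Hence $\sum_{\text{leaves}}\nu_v(B_v)\ge\varepsilon(i_o-k+1)\ge w_o(X)-u$. Here $w_o(X)=1$ in (a), and $w_o(X)\ge\rho$ in (b). Thus the union over leaves of $B_v\times\{y\ne\text{label of }v\}$ has the required probability.

The leaf integers and the numbers $d_v$ determine all the $i_v$. They form a list of at most $2k$ nonnegative integers with sum at most $2\,\text{cost}/\varepsilon+k$. A nonnegative integer variable with mean $z$ has entropy at most $\ln(e(1+z))$. By concavity, the entropy of the list, padded with zeros, is at most
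$$2k\ln\bigl(e(\tfrac32+\mathsf E\,\text{cost}/u)\bigr)\le2k\ln(7\,\mathsf E\,\text{cost}/u).$$
The skeleton adds at most $K$. ∎

### 3.3 Upper estimates

**Theorem 1.** *Let $r$ be the Bayes risk, and let $0\le\vartheta\le2r$, $\vartheta<1$. Every method that chooses among $L$ rules satisfies*
$$H_\vartheta(\widetilde F,F)\le\frac{\ln L}N.\tag{5}$$
*Every method with values in $\Lambda_{k,n}$ satisfies, for all $t,u\in(0,1]$,*
$$h_\vartheta(\widetilde F,F;t)\le\frac{K+2k\ln(7/u)}N+\frac ut.\tag{6}$$
*If the method minimizes empirical risk over a class containing a Bayes rule, and $\widetilde F<\frac12$, one may take $\vartheta=2\widetilde F$.*

*Proof.* Attach to each observation an auxiliary indicator $\omega$ with
$$P(\omega=1\mid x,y)=\frac\vartheta{2r}\cdot\frac{\min_{y'}P(y'\mid x)}{P(y\mid x)}.$$
If $r=0$, put $\omega=0$. Then $P(\omega=1)=\vartheta$, and given $\omega=1$ the label is a fair coin independent of $x$.

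So every rule has error probability $\frac12$ given $\omega=1$. Given $\omega=0$, its error probability is $q_\lambda=(R-\vartheta/2)/(1-\vartheta)$. Put $q=\mathsf Eq_\lambda$, $b_1=(1+t)/2$ and $b_0=1-q+qt$.

For a fixed set $A$ define
$$\Gamma(A)=\int\frac{t^{\mathbf 1_A}}{b_\omega}\,dP,\qquad U_A=NP_N(A)\ln t-\sum_{i=1}^N\ln b_{\omega_i}-N\ln\Gamma(A).$$
Then $\mathsf Ee^{U_A}=1$. For the chosen rule,
$$\Gamma(\operatorname{Err}\lambda)=\vartheta+(1-\vartheta)(1-q_\lambda+q_\lambda t)/b_0$$
has expectation $1$.

Since $b_\omega\ge t$, we get $\mathsf E\Gamma(A'_u)\le1+u/t$, and so $\mathsf E\ln\Gamma(A'_u)\le u/t$. Also $P_N(A'_u)\ln t\ge\widetilde R\ln t$. Therefore
$$\mathsf EU_{A'_u}\ge N\bigl(h_\vartheta(\widetilde F,F;t)-u/t\bigr),$$
and Lemmas 1 and 2 give (6). For a finite class, use the error set itself to obtain (5).

The last claim holds because in that case $\widetilde F\le r$. ∎

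### 3.4 Finding maximal bias

**Theorem 2.** *Let $n\to\infty$, let $k=k(n)\ge2$ be arbitrary, and let $N/((k-1)\ln n)\to\varkappa$. Suppose that $a$ satisfies (2). Then for every exhaustive method*
$$\hat S(a)\to S_{VC}(a),\qquad\hat S^\circ(a)\to S_B(a).$$
*Moreover, $\limsup\hat S(a)\le S_{VC}(a)$ for every method with values in $\Lambda_{k,n}$.*

*Proof.* We have $k/N\to0$ and $K/N\to1/\varkappa$. In (6), take $\vartheta=0$ or $\vartheta=2a$, let $n\to\infty$ and then $u\to0$, and maximize over $t$. This proves all the upper bounds.

*The distributions.* Choose independently a uniform "cell" $j\in\{1,\dots,k-1\}$, a fair label $y$, and an indicator $\omega$ with mean $\vartheta$. Every variable takes a value in $\{j,j+1\}$. Call $x_l$ *correct* if $x_l\equiv y\pmod2$, and *wrong* otherwise.

In **model C** the variables are independent given $(j,y,\omega)$. Each is wrong with probability $\frac12$ if $\omega=1$, and with probability $q\le\frac12$ if $\omega=0$. **Model C°** differs only in that $x_1$ is always correct when $\omega=0$. Put $p=\vartheta/2+(1-\vartheta)q$ and $m=N/(k-1)$. We need three facts.

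(i) A test $x_l\le\tau$ is constant on cell $j$ unless $j\le\tau<j+1$. Let $s_j$ be the number of tests of a tree with thresholds in this interval. Then $\sum s_j\le k-1$, and on cell $j$ the tree is a function of at most $s_j$ binary variables.

(ii) On a cell, a function of $s$ variables, not including $x_1$ in model C°, has risk at least $\frac12-s(\frac12-p)$. Indeed, given $\omega=1$ its risk is $\frac12$. Given $\omega=0$, the two class-conditional laws of these variables are products, at total variation distance at most $s(1-2q)$.

(iii) For any $l_1,\dots,l_{k-1}$, some tree outputs $x_{l_j}\bmod2$ on cell $j$ for every $j$. It returns the parity of the first $j$ with $x_{l_j}\le j$, or the parity of $k$ if there is none.

Let $e_{jl}$ count the sample points of cell $j$ at which $x_l$ is wrong. The cell contains $(\vartheta+o_P(1))m$ points with $\omega=1$ and $(1-\vartheta+o_P(1))m$ points with $\omega=0$. Given these two numbers, the $e_{jl}$, $l\ge2$, are i.i.d. sums of two binomials. By (1), Chernoff's bound and Stirling's formula, the conditional probability of $e_{jl}\le zm$ is $\exp(-m(H_\vartheta(z,p)+o_P(1)))$ for $0<z<p$.

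Let $f=f(\vartheta,p)\in(0,p)$ solve $H_\vartheta(f,p)=1/\varkappa$. This root exists near the parameter values used below. Since $(\ln n)/m\to1/\varkappa$,
$$\min_{l\ge2}e_{jl}/m\to f\quad\text{in probability and in mean}.\tag{7}$$
Convergence in mean holds because the cell size divided by $m$ has bounded second moment. By (iii), an exhaustive method has
$$\widetilde F\le f+o(1).\tag{8}$$
These statements also hold along convergent sequences of parameters. For fixed $n$ and $\vartheta$, the quantity $\widetilde F$ is a polynomial in $q$, and hence is continuous in $p$.

*Lower bound for $\hat S$.* Use model C with $\vartheta=0$. Averaging (ii) over cells and using (i) shows that every tree has risk at least $p$.

Take $p_-<a+S_{VC}<p_+<\frac12$, both close to $a+S_{VC}$. At $p_-$, inequality (8) gives $\widetilde F<a$ for large $n$. At $p_+$ we have $\widetilde F>a$ for large $n$, since otherwise (6) would give $H(a,p_+)\le1/\varkappa$.

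Some intermediate $p$ therefore has $\widetilde F=a$ and $S\ge p_--a$. Letting $p_-\uparrow a+S_{VC}$ proves the first limit.

*Lower bound for $\hat S^\circ$.* Use model C° with $\vartheta=2r$. The Bayes rule is $x_1\bmod2$, which is a tree by (iii). Its risk on each cell is $r$, and no rule has smaller risk there. We must show that the method nevertheless prefers the other variables.

**Claim.** If $(r,p)$ is close enough to $(a,a+S_B)$ and $f<r$, then $\widetilde F\to f$ and $\liminf F\ge p$. The same holds along sequences $p_n\to p$.

Put $d=\frac12-f$. For a tree that makes $e_j$ sample errors in cell $j$, define
$$Z_j=e_j/m+ds_j-\tfrac12.$$
By (i), the average of $Z_j$ over cells is at most $\widetilde R-f$.

Call a cell *plain* if $s_j=0$, or if $s_j=1$ and the tested variable is not $x_1$. The risk on a plain cell is at least $p$. Uniformly over trees for which the cell is plain, $Z_j\ge-o_P(1)$. For constant rules this is the law of large numbers. For the rules $x_l\bmod2$ it is (7), and their complements have stochastically larger error counts.

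We show that in all other cases $Z_j\ge\gamma-o_P(1)$ uniformly, for some $\gamma\in(0,\frac12]$. If $s_j=1$ and $x_1$ is tested, then $Z_j\ge r-f-o_P(1)$. If $ds_j>1$, then $Z_j>\frac12$. Only finitely many values $s=s_j\ge2$ remain. If $a<\frac14$, we may assume $f<\frac14$, and then $Z_j\ge2d-\frac12>0$. So let $a\ge\frac14$.

Put $g(z)=H(\frac12-z,\frac12)$ for $0\le z\le\frac12$, and $g(z)=\infty$ for larger $z$. The ratio $g(z)/z$ is nondecreasing. For $z\le b\le\frac12$,
$$H(b-z,b)=\int_0^z\frac{(z-v)\,dv}{(b-v)(1-b+v)}\ge g(z).$$
Chernoff's bound and a union bound now give the following statement, for $b\le\frac12$ and $z>0$.

(∗) Suppose that $O(n^i)$ functions have risk at least $b$ on a cell, and $g(z)>i/\varkappa$. Then for some $\gamma>0$, with probability tending to one, each makes at least $(b-z+\gamma)m$ sample errors there.

There are $O(n^{s-1})$ functions of $s$ variables that include $x_1$. Their risk is at least $f$. By (2) and continuity, $g(d)>1/\varkappa$, so $g((s-1)d)>(s-1)/\varkappa$. Apply (∗) with $b=f$ and $z=(s-1)d$. Since $b-z=\frac12-sd$, we get $Z_j\ge\gamma$.

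There are $O(n^s)$ functions of $s$ variables that exclude $x_1$. By (ii) we may take $b=\frac12-s(\frac12-p)$ and $z=s(p-f)$. Again $b-z=\frac12-sd$. It suffices to have $g(2(p-f))>2/\varkappa$, and by continuity it suffices to check this at $p-f=S_B$.

Note that $S_B<\frac12-a\le\frac14\le a$. In formula (1) for $H_{2a}(a,a+S_B)$, the choice $\alpha=\frac12-S_B/(2a)$, $\beta=q$ is feasible. It is not optimal, because the derivative of $H(\beta,q)$ vanishes there and that of $H(\alpha,\frac12)$ does not. Thus
$$1/\varkappa<2a\,g\bigl(S_B/(2a)\bigr)\le\tfrac12g(2S_B),$$
as required.

We have shown that, simultaneously for all trees,
$$Z_j\ge\gamma\,\mathbf 1\{j\text{ is not plain}\}-\varepsilon_j.$$
Here $\varepsilon_j\in[0,1]$ depends only on the sample in cell $j$, has the same law for all $j$, and tends to zero in probability. Averaging over cells and using (8),
$$\gamma\,\mathsf E[\text{fraction of cells that are not plain}]-o(1)\le\widetilde F-f\le o(1).$$
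So $\widetilde F\to f$ and almost all cells are plain. This proves the claim.

Now take $r>a$ close to $a$, and let $p(r)$ solve $H_{2r}(a,p)=1/\varkappa$. Then $p(r)\to a+S_B$ as $r\downarrow a$. Choose $p_-<p(r)<p_+$ so close together that the claim applies on $[p_-,p_+]$ and
$$f(2r,p_-)<a<f(2r,p_+)<r.$$
For large $n$, some $p_n\in(p_-,p_+)$ gives $\widetilde F=a$. The claim, applied along convergent subsequences, gives $\liminf F\ge p_-$. Let $p_-\uparrow p(r)$ and $r\downarrow a$. ∎

Model C° can be given exactly the two-part form proposed in [1]. Let $X_0$ be the set where more than a fraction $(q_++\frac12)/2$ of the variables differ from $x_1$, with $q_+$ corresponding to $p_+$. Keep the law of $x$, make the label a fair coin on $X_0$, and put $y=x_1\bmod2$ elsewhere.

By Hoeffding's inequality, the indicator of $X_0$ equals $\omega$ except with probability $e^{-\Omega(n)}$. A cell contains $O(\ln n)$ points on average, so all the cellwise estimates above persist. Thus the limit $S_B$ is attained by distributions that are pure noise on one set and noiseless on its complement.

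The unrestricted worst case is of a different kind. In model C with $\vartheta=0$ and $p<\frac12$, the majority vote of the variables has vanishing risk. The errors come from the small size of the tree.

### 3.5 Approximation for large samples

We now drop the restriction on the sample size. Let $\mu_n$ be the expected maximum of $n$ independent standard normal variables. It is well known that $\mu_n=\sqrt{2\ln n}-o(1)$.

**Theorem 3.** *For every exhaustive method, every distribution, all $k,n\ge2$, $N\ge k$ and $\delta\in(0,1]$,*
$$S\le(1+\delta)\bigl(\sqrt{2\ln n}+C\bigr)\sqrt{\frac{(k-1)\widetilde F(1-\widetilde F)}N}+\frac{Ck\ln(3nN/k)}{\delta N}.\tag{9}$$
*For fixed $k$, $n$ and $a\in(0,\frac12)$, all limit points as $N\to\infty$ of*
$$\hat S(a)\Big/\sqrt{(k-1)a(1-a)/N}$$
*lie between $\mu_n$ and $\sqrt{2\ln n}+C$.*

*Proof.* We may assume $F\ge k/N$, since otherwise (9) is immediate. An exhaustive method has $\widetilde F\le\rho\le\frac12$, so $0\le F-\rho\le S$.

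Put $\xi=\ln3n$ and $G=k\ln(3nN/k)$. Take $u_0=F/\xi$ and $u_i=F\exp(-2^i\xi)$ for $i\ge1$. Let $I\ge1$ be the first such index with $u_I\le k/N$. Then $2^Ik\xi\le2G$.

Let $\varphi_i$ be the indicator of $A_{u_i}$, and $\varphi'$ the indicator of $A'_{k/N}$. Then
$$R-\widetilde R\le\frac kN+(P-P_N)\Bigl[\varphi_0+\sum_{i=1}^I(\varphi_i-\varphi_{i-1})+(\varphi'-\varphi_I)\Bigr].$$

By Lemma 2, $\mathsf EP(\operatorname{Err}\lambda\setminus A_{u_i})\le S+u_i$. So the $i$-th difference has mean variance at most $2(S+u_{i-1})$ and entropy at most $C2^ik\xi$. The last difference has mean variance at most $S+2k/N$ and entropy at most $CG$. Also $\sum_{i\ge1}\sqrt{u_{i-1}2^i\xi}\le C\sqrt F$. By (3), all the differences together contribute at most
$$C\bigl(\sqrt{kF/N}+\sqrt{SG/N}+G/N\bigr).$$

Since $\mathsf EP\varphi_0\le\widetilde F+S$, concavity of $z(1-z)$ bounds the mean variance of $\varphi_0$ by $\widetilde F(1-\widetilde F)+S$. Its entropy is at most
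$$K+2k\ln7\xi\le(k-1)(\sqrt{\ln n}+C)^2.$$
Applying (3) once more and substituting $F=\widetilde F+S$, we obtain
$$S\le\bigl(\sqrt{2\ln n}+C\bigr)\sqrt{(k-1)\widetilde F(1-\widetilde F)/N}+C\sqrt{SG/N}+CG/N.$$
Bounding the middle term by $\delta S/2+C^2G/(2\delta N)$ gives (9).

For the lower bound use model C with $\vartheta=0$. We have $\widetilde F=0$ at $p=0$, and by (9), $\widetilde F\to\frac12$ at $p=\frac12$. So for large $N$ some $p_N$ gives $\widetilde F=a$. Since $a\le p_N\le F$, inequality (9) shows that $p_N\to a$. By (iii),
$$S\ge p_N-\mathsf E\min_le_{1l}/m=(\mu_n+o(1))\sqrt{a(1-a)/m}.$$
The last step is the central limit theorem for $n$ binomials that are independent given the cell size. Their standardized second moments are bounded, so the expectations converge. ∎

## 4 Estimates comparison

Under (2) we have $S_B(a)<S_{VC}(a)$. Indeed, strict concavity of the logarithm gives $h_\vartheta>h_0$ whenever $\vartheta>0$, $q\ne\frac12$ and $t<1$. For example, at $\varkappa=100$ and $a=0.1$ the two values are about $0.041$ and $0.048$.

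For fixed $a$, $0<s<\min(a,\frac12-a)$ and $\beta>0$, the choice $t=e^{-\beta}$ and formula (1) give
$$(1-e^{-\beta})s-a\beta^2/4\le H_{2a}(a,a+s)\le2a\,g\bigl(s/(2a)\bigr).$$
With $\beta=2s/a$, both sides are $(1+o(1))s^2/a$ as $s\to0$. Hence, as $\varkappa\to\infty$,
$$S_B(a)\sim\sqrt{\frac a\varkappa},\qquad S_{VC}(a)\sim\sqrt{\frac{2a(1-a)}\varkappa}.$$

This explains part of the gap found in [1]. For large $\varkappa$, the formula given there for the histogram classifier behaves as $\sqrt{a/(\pi\varkappa\ln2)}$. The VC-estimate exceeds it by the factor $\sqrt{2(1-a)}\cdot\sqrt{\pi\ln2}$.

By (5), the first factor is gained by empirical risk minimization over every finite class that contains a Bayes rule. Theorem 2 with $k=2$, where the examples involve only $2n+2$ distinct rules, shows that this assumption alone gives no more. The second factor is due to the particular structure of the histogram.

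## 5 Greedy construction

The simulations in [1] used greedy trees [11]. We consider the following usual version. At each of $k-1$ steps, the method chooses the leaf, variable and threshold that most reduce the total label entropy. Ties are arbitrary, and leaves are labelled by majority.

For a set with class counts $\nu_0,\nu_1$, put
$$J=\sum_y\nu_y\log_2\frac{2\nu_y}{\nu_0+\nu_1}\le\frac{(\nu_0-\nu_1)^2}{\nu_0+\nu_1}.\tag{10}$$
The inequality holds because the binary entropy of $z$, in bits, is at least $4z(1-z)$. The gain of a split is $J(\text{left})+J(\text{right})-J(\text{leaf})$.

**Theorem 4.** *Fix $k\ge2$ and put $\sigma=1-1/k$. Let $n\to\infty$ and $N/((k-1)\ln n)\to\varkappa$. If $0<f<p<\frac1{20}$ and $H(f,p)=1/(\sigma\varkappa)$, then the greedy method has*
$$\liminf_n\hat S(\sigma f)\ge\sigma(p-f).$$
*Consequently, if $a$ satisfies (2) and $a+S_{VC}(a)<\frac1{20}$, then $\lim_{k\to\infty}\liminf_n\hat S(a)=S_{VC}(a)$.*

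*Proof.* Use $k$ equally likely cells, with label $y=j\bmod2$ in cell $j$. In a cell $j<k$ the variables are independent. Each equals $j+1$ (is wrong) with probability $p'$, and equals $j$ otherwise. In cell $k$ all variables equal $k$. Let $p'$ range over a small interval $[p_-,p_+]\subset(0,\frac1{20})$ around $p$.

Measure counts in units of $m=N/k$. With probability tending to one, uniformly in $p'$, all cells have size $1+o(1)$ and
$$\min_le_{jl}\le\tfrac1{20},\qquad\max_le_{jl}\le\tfrac13\qquad\text{for every }j.$$
The last inequality follows from Hoeffding's bound, since $2(\frac13-\frac1{20})^2>0.16$, whereas $(\ln n)/m\to H(f,p)<0.06$. We work on this event and omit $o(1)$ terms. All the decisive comparisons below are strict.

Identify thresholds in $[j,j+1)$ with $j$. We show that the method uses each threshold $1,\dots,k-1$ once, with a variable that minimizes $e_{jl}$.

Call a set a *block* if, for some $i<i'$ and $\alpha,\beta\le0.4$, it consists of an amount $\alpha$ of cell $i-1$, the cells $i,\dots,i'-1$, and all but an amount $\beta$ of cell $i'$. If $i'-i$ is odd, its class counts differ by $|\alpha-\beta|\le0.4$ and its size is at least $1.6$. Otherwise they differ by $z=1-\alpha-\beta$ and its size is at least $2+z$. In both cases the class proportions lie in $[\frac13,\frac23]$, and $J\le\frac13$ by (10).

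Suppose inductively that the thresholds used so far are $1,\dots,i-1$ and $i',\dots,k-1$, where $i<i'$, each with a minimizing variable. Initially $i=1$ and $i'=k$. One central leaf is a block with $\alpha,\beta\le\frac1{20}$. Every other leaf consists of the correct points of some cell $j$ and the wrong points of cell $j-1$. Compare the possible splits.

1) Split the central leaf at $i$ or $i'-1$ with a minimizing variable. The end piece has at least $0.95$ of one class and at most $0.05$ of the other. Hence its $J$ exceeds $0.71$, and the gain exceeds $0.71-\frac13>0.37$.

2) Split the central leaf at any other threshold. Each part is a block or has size at most $\frac13$; here we use $\frac1{20}+\frac13<0.4$. The two values of $J$ sum to at most $\frac23<0.71$.

3) Split another leaf. The gain is at most its total entropy. This is at most the total entropy of the counts $(1,0.05)$, which is below $0.3$.

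So the method splits the central leaf at some $j\in\{i,i'-1\}$.

At this threshold the gain depends on the variable only through $e=e_{jl}\in[0,\frac13]$. Its derivative in $e$ is $\log_2(\pi_R/\pi_L)$, where $\pi_L,\pi_R$ are the proportions of the label $j\bmod2$ in the two parts. Throughout this range an end piece has majority proportion above $0.7$. Its majority label is $j\bmod2$ on the left and the opposite label on the right. The other part is a block or another end piece. Hence $\pi_L>\pi_R$, and the method minimizes $e_{jl}$. This completes the induction.

The final tree outputs $x_{l_j}\bmod2$ on each cell $j<k$, where $l_j$ is the chosen variable, and is correct on cell $k$. So $R=\sigma p'$ and $\widetilde R=\frac1k\sum_{j<k}\min_le_{jl}$.

As in (7), $\widetilde F$ tends to a limit below $\sigma f$ at $p_-$ and above $\sigma f$ at $p_+$. Some intermediate $p'$ therefore has $\widetilde F=\sigma f$ and $F\ge\sigma p_--o(1)$. Let $p_-\uparrow p$.

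The last assertion follows by taking $f=a/\sigma$, letting $k\to\infty$, and using the upper bound of Theorem 2. ∎

## 6 Empirical confidence intervals

In [1] it is proposed to calibrate a bound $R\le R_e(\widetilde R)$ on a chosen family of distributions. The examples above limit what such a calibration can achieve.

Consider an exhaustive method under the conditions of Theorem 2. Let $R_e$ be a fixed continuous nondecreasing function with $R_e(a)<a+S_{VC}(a)$. Take model C with $\vartheta=0$ and $p=a+S_{VC}(a)$. Every tree has $R\ge p$, while (iii) and (7) give $\widetilde R\le a+o_P(1)$. Hence
$$\Pr\bigl(R\le R_e(\widetilde R)\bigr)\to0.$$
If $a+S_{VC}(a)<\frac1{20}$, the same holds for the greedy method with any sufficiently large fixed $k$. Indeed, in the example of Theorem 4 with $f=a/\sigma$ and $p'=p$, we have $\widetilde R\to a$ and $R\to\sigma p>R_e(a)$ in probability.

The models A and B of [1] have Bayes rules with at most $n+1$ leaves. For $k>n$ and an exhaustive method, their bias is therefore asymptotically at most $S_B$. A bound fitted to that bias has vanishing coverage on model C, even after adding any margin smaller than $S_{VC}-S_B$.

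These statements are asymptotic and concern functions of the empirical risk. They do not cover the leave-one-out bounds also considered in [1].

## 7 Conclusions

We found the maximal bias for empirically optimal trees with many variables, in the range (2). It coincides with the VC-estimate, so the improvement known for the histogram classifier does not carry over to these trees.

Mixtures of noise and a noiseless part solve the restricted problem in which the Bayes rule belongs to the class. Its exact answer is $S_B$. The corresponding inequality (5) holds for all finite classes and all sample sizes.

For greedy trees we proved asymptotic exactness only for many leaves and risks below $1/20$. Their exact maximal bias at larger risks is not determined here.
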